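\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs,graphicx}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Err}{\operatorname{Err}}

\title{The Exact Price of Consensus in Distributed Stochastic Optimization with Heavy-tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a network of agents can optimize and agree at the same time. The objectives are smooth and convex, the graph is directed and time-varying, and the gradient noise has only a bounded $p$-th moment, $p\in(1,2]$. Each agent averages the states of its neighbors and subtracts an arbitrary function of its last $t^m$ gradient samples. We prove that, up to logarithms, optimization error $t^{-r}$ and consensus error $t^{-c}$ can be guaranteed together along one run if and only if
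\[
r\le\min\Big\{\tfrac{p-1}{p},\ \tfrac{p-1}{p}(1+m-c),\ 1-c\Big\}.
\]
The case $m=0$ also governs gradient tracking and EXTRA with any nonlinearity applied to the samples. The exponent $\frac{p-1}{2p}$ of Yang, Lu and Wang is the boundary point $m=0$, $c=\frac12$. Moreover, memoryless agents that stay together gain nothing from being many. In contrast, one local momentum vector gives every agent, at every time, the centralized rate with linear speedup and the best compatible consensus exponent, without knowledge of the horizon.
\end{abstract}

\section{Introduction}
A distributed optimization algorithm has two tasks. The agents must approach a minimizer of the sum of their local functions, and they must agree with each other while doing so \cite{NO}. When the gradients are bounded, the tasks hardly interact. The distance between agents is proportional to the step size and vanishes with it.

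In applications the gradients are noisy \cite{RNV}, and often only one run is available. Both tasks should then be accomplished with high probability along the whole trajectory. The noise may also be heavy-tailed, which is usually modeled by a bounded moment of order $p\in(1,2]$ \cite{NY,Zhang}. For a single agent, gradient clipping attains the optimal rate $T^{-\frac{p-1}{p}}$ up to logarithms \cite{Sadiev}, even if the horizon $T$ is unknown \cite{Nguyen}. Agents connected to a server are treated in \cite{Gorbunov}.

Yang, Lu and Wang \cite{YLW} studied clipped stochastic gradient descent over time-varying graphs with an unknown horizon. They proved the rate $T^{-\frac{p-1}{2p}}$, with half the centralized exponent, and attributed the loss to the consensus error, which does not vanish under the centralized tuning. For non-convex problems, optimal rates with linear speedup have since been obtained by normalized gradient tracking with mini-batches \cite{WLL} and by clipping on a fixed graph \cite{ACS}. These results bound expectations or averages over agents and time. For a single agent, the cost of an unknown horizon for the last clipped iterate is studied in \cite{PTJ}. To our knowledge, it has remained open whether the obstacle noticed in \cite{YLW} belongs to the proof, to the clipping operator, or to the whole family of algorithms. Table \ref{tab} compares the results.

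\begin{table}[t]
\caption{High probability results under a bounded $p$-th moment, up to logarithms. The rate in \cite{ACS} is for the squared gradient norm. Factors of $N$ require independent noise.}
\label{tab}
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{lccccc}
\toprule
Ref. & Loss & Network & Optimization error & Consensus error & Needs $T$\\
\midrule
Nguyen et al. \cite{Nguyen} & Convex & One agent & $T^{-\frac{p-1}{p}}$ & -- & No\\
Armacki et al. \cite{ACS} & Non-convex & Fixed & $(NT)^{-\frac{2(p-1)}{3p-2}}$ & -- & Yes\\
Yang et al. \cite{YLW} & Convex & Time-varying & $T^{-\frac{p-1}{2p}}$ & $T^{-1/2}$ & No\\
\textbf{This work}, no memory (tight) & Convex & Time-varying & $T^{-(1-c)\frac{p-1}{p}}$ & $T^{-c}$ & No\\
\textbf{This work}, momentum (tight) & Convex & Time-varying & $(NT)^{-\frac{p-1}{p}}$, every iterate & $T^{-1/p}$ & No\\
\bottomrule
\end{tabular}}
\end{table}

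In this paper we show that the obstacle belongs to the whole family, and we determine its size.
\begin{itemize}
\item We find the exact set of achievable exponents for every memory length (Theorem \ref{thm:main}). The lower bounds allow arbitrary nonlinearities. The one for unlimited memory covers every local optimizer driven by gradient samples, such as momentum, Adam or error feedback.
\item We show that a memoryless method pays for speedup with disagreement. To perform like $S$ agents with pooled samples, it must allow the agents to separate by a multiple of $SR$, where $R$ is the initial distance to the solution. With a new tuning, the algorithm of \cite{YLW} meets this bound up to the mixing time and logarithms (Corollary \ref{cor}).
\item We show that local momentum gives the centralized rate and consensus together, with no additional communication. The guarantee holds for the current state of every agent at all times (Theorem \ref{thm:mom}).
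\end{itemize}

Section \ref{sec2} formulates the problem and the classes of algorithms. Section \ref{sec3} states the results, Section \ref{sec4} gives two examples, and Section \ref{sec5} concludes. The longer proofs are in the Appendix.

\textbf{Notations}: $[N]=\{1,\dots,N\}$ and $(s)_+=\max\{s,0\}$. The norm $\|\cdot\|$ is the Euclidean or the operator norm. A bar denotes the average over agents, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^\top/N$. The projection onto the ball of radius $\lambda$ about the origin is $\clip_\lambda$. The symbol $\mathcal O$ hides constants that may depend on the parameters fixed in Section \ref{sec21}, but not on time, dimension or instance. The symbol $\tO$ also hides powers of $\log(et)$.

\section{Preliminaries and Problem Formulation}\label{sec2}
\subsection{Distributed Optimization with Heavy-tailed Gradient Noise}\label{sec21}
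There are $N\ge2$ agents, who minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\R^d$ from the common starting point $x_{i,1}=0$. In round $t$, agent $i$ holds a state $x_{i,t}$ and observes one sample $\widehat g_{i,t}=\nabla f_i(x_{i,t})+\xi_{i,t}$. Let $\mathcal F_t$ describe everything that happens before the samples of round $t$ are drawn.

\begin{assu}\label{a1}
Each $f_i$ is convex and $L$-smooth. The function $f$ has a minimizer $x^*$ with $\|x^*\|\le R$ and $\max_i\|\nabla f_i(x^*)\|\le B^*$. We write $f^*=f(x^*)$.
\end{assu}

\begin{assu}\label{a2}
For all $i$ and $t$, $\E[\xi_{i,t}|\mathcal F_t]=0$ and $\E[\|\xi_{i,t}\|^p|\mathcal F_t]\le\sigma^p$, where $p\in(1,2]$.
\end{assu}

We treat two noise models at once. Put $n=N$ if $\xi_{1,t},\dots,\xi_{N,t}$ are required to be independent given $\mathcal F_t$. Put $n=1$ if they may be arbitrarily dependent, as in \cite{YLW}. Our lower bounds use independent noise and hold in both models.

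\begin{assu}\label{a3}
The weight matrices $W_t$ are deterministic and doubly stochastic. Their diagonal entries and their other nonzero entries are at least some $w_0>0$. The union of their graphs over any $B$ consecutive rounds is strongly connected.
\end{assu}

Let $\Phi(t,s)=W_{t-1}\cdots W_s$ for $t>s$, and $\Phi(s,s)=I$. The following fact is standard; see \cite{RNV} and \cite[Lemma 1]{YLW}.

\begin{lemma}\label{lem:mix}
Under Assumption \ref{a3}, there are $\gamma<\infty$ and $\beta<1$ such that $|[\Phi(t,s)]_{ij}-1/N|\le\gamma\beta^{t-s}$ for all $i,j$ and $t\ge s$.
\end{lemma}

Let $\rho_j$ be the supremum over $s$ of the largest absolute row or column sum of $\Phi(s+j,s)-J$. Then $\|\Phi(s+j,s)-J\|\le\min\{1,\rho_j\}$, and $\rho_j$ decays geometrically. We call $\tau=\sum_{j\ge0}\rho_j\in[1,\infty)$ the mixing time.

Fix $N$, $n$, $p$, the sequence $(W_t)$, positive numbers $L,R,B^*,\sigma$, and $\delta\in(0,\frac18]$. Put $\ell=\log(4/\delta)$. An \emph{instance} consists of a dimension, objectives and noise satisfying Assumptions \ref{a1} and \ref{a2}. As in \cite{YLW}, the optimization error and the consensus error are
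\[
\Err_T=\frac1T\sum_{t=1}^T\big(f(\bar x_t)-f^*\big),\qquad \Delta_t=\max_{i}\|x_{i,t}-\bar x_t\|.
\]
A method \emph{guarantees} the positive sequences $(\epsilon_t,\kappa_t)$ if, on every instance,
\[
\PP\big(\Err_t\le\epsilon_t\text{ and }\Delta_t\le\kappa_t\text{ for all }t\big)\ge1-\delta.
\]
It \emph{achieves} the exponents $(r,c)$ if this holds with $\epsilon_t=\tO(t^{-r})$ and $\kappa_t=\tO(t^{-c})$.

\subsection{Distributed Algorithms with General Nonlinearities}
Every method below has the form
\begin{equation}\label{general}
x_{i,t+1}=y_{i,t}-u_{i,t},
\end{equation}
where $y_{i,t}$ results from communication and $u_{i,t}$ is a local correction. A method may depend on the fixed parameters, on the dimension, and on an independent random seed $\omega$ shared by the agents.

\textbf{Class $\mathcal A(k)$: averaging with local memory.} Let $k=(k_t)$ be nondecreasing integers with $1\le k_t\le t$. The class consists of the methods
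\[
y_{i,t}=\sum_j[W_t]_{ij}x_{j,t},\qquad u_{i,t}=\Psi_{i,t}(\widehat g_{i,t-k_t+1},\dots,\widehat g_{i,t},\omega),
\]
with arbitrary measurable maps $\Psi_{i,t}$. The choice $k_t=1$ includes clipping, normalization, signs and quantization. The choice $k_t=t$ includes every update computed from the agent's own samples. Thus $k_t$ counts the samples that can influence a step, not the vectors that are stored.

\textbf{Class $\mathcal C$: memoryless corrections with arbitrary coupling.} Here $u_{i,t}=\Psi_{i,t}(\widehat g_{i,t},\omega)$, and we set $k_t=1$. The vectors $y_{i,t}$ may be any measurable functions of $\omega$ and of all samples of all agents before round $t$, provided that $\sum_iy_{i,t}=\sum_ix_{i,t}$.

The class $\mathcal C$ contains $\mathcal A(1)$, EXTRA \cite{EXTRA} and gradient tracking \cite{DIGing}, with any nonlinearity applied to the samples. For example, gradient tracking with transformed samples $\widetilde g_t$ reads $x_{t+1}=W_tx_t-\eta_th_t$, where $h_1=\widetilde g_1$ and $h_t=W_{t-1}h_{t-1}+\widetilde g_t-\widetilde g_{t-1}$. The difference $h_t-\widetilde g_t$ is known before round $t$ and sums to zero over the agents.

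\subsection{Distributed Algorithms with Clipping and Memory}
Let $\widetilde g_{i,t}=\clip_{\lambda_t}(\widehat g_{i,t})$, and let $\eta_t>0$ be nonincreasing. Our first algorithm spreads the step of round $s$ evenly over $k_s$ rounds:
\begin{equation}\label{alg1}
y_{i,t}=\sum_j[W_t]_{ij}x_{j,t},\qquad u_{i,t}=\sum_{s\in I_t}\frac{\eta_s}{k_s}\widetilde g_{i,s},\qquad I_t=\{s:s\le t<s+k_s\}.
\end{equation}
It belongs to $\mathcal A(k)$, and for $k_t=1$ it is the algorithm of \cite{YLW}. If $s_0=\min I_t$, then $|I_t|\le k_{s_0}\le s_0$ and $t<s_0+k_{s_0}$. Hence
\begin{equation}\label{weights}
\sum_{s\in I_t}\frac1{k_s}\le1,\qquad I_t\subset(t/2,t].
\end{equation}
Our second algorithm has unlimited memory, but stores only one additional vector:
\begin{equation}\label{alg2}
y_{i,t}=\sum_j[W_t]_{ij}x_{j,t},\qquad u_{i,t}=\frac{t-1}{t+1}u_{i,t-1}+\frac{\eta_t}{t+1}\widetilde g_{i,t},\qquad u_{i,0}=0.
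\end{equation}

\section{Main Results}\label{sec3}
We begin with two lower bounds and then show that together they are attained. The first comes from the tails. Heavy-tailed noise can place all the information in a few samples. An agent with short memory must act on such a sample quickly, while consensus limits how far it can move.

\begin{thm}\label{thm:noise}
Suppose that a method in $\mathcal A(k)$ or in $\mathcal C$ guarantees $(\epsilon_t,\kappa_t)$. Then, for every $T$,
\[
\epsilon_T\ge\frac18\min\big\{LR^2,\ \sigma R\,q^{\frac{p-1}{p}}\big\},
\]
where
\[
q=\min\Big\{\frac12,\ \max\Big\{\frac{\log(1/(2\delta))}{2NT},\ \frac{R}{64\,k_T\sum_{t\le T}\kappa_t}\Big\}\Big\}.
\]
The bound also holds if $y_t=W_tx_t$ and $u_{i,t}$ is any function of the whole history that vanishes whenever the last $k_t$ samples of agent $i$ vanish.
\end{thm}

\textit{Proof:} See Appendix \ref{pf:noise}.

\begin{rem}
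The first term in the maximum is the classical statistical limit \cite{NY,DLLO}. The second is the price of consensus, and it contains neither $N$ nor the graph. The last sentence of the theorem covers adaptive gains and projections. Appendix \ref{pf:noise} also treats methods that average after the gradient step, as in \cite{ACS}.
\end{rem}

The second lower bound comes from heterogeneity and holds for any memory. An agent cannot tell which small part of its gradient is the common descent direction. To move along that direction it must also push against the other agents. For decentralized gradient descent itself, a lower bound due to heterogeneity is known \cite{Koloskova}.

Fix a nonzero $\phi\in\R^N$ with $\sum_i\phi_i=0$, and put
\[
\chi=\sup_t\frac{\|(I-W_t^\top)\phi\|_1}{\|\phi\|_1}\le2.
\]
For a fixed symmetric $W$, an eigenvector of the second largest eigenvalue $\mu_2$ gives $\chi=1-\mu_2$.

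\begin{thm}\label{thm:het}
Suppose that a method in $\mathcal A(k)$, for any $k$, guarantees $(\epsilon_t,\kappa_t)$. Fix $T$. Let $K=\max_{t\le T}\kappa_t+\chi\sum_{t\le T}\kappa_t$, and let $t_0$ be the number of rounds $t\le T$ with $\kappa_t>R/4$. Then
\[
\epsilon_T\ge\min\Big\{\frac{B^*R^2}{64K},\ \frac{B^*R}{8N},\ \frac{LR^2}{16},\ \frac{\sigma R}{32N(t_0+1)}\Big\}.
\]
\end{thm}

\textit{Proof:} See Appendix \ref{pf:het}.

If $\kappa_t\to0$, only the first term can tend to zero as $T$ grows. Both proofs use the guarantee only through $\epsilon_T$ and $\kappa_1,\dots,\kappa_T$, so knowing the horizon does not help.

We turn to upper bounds. The consensus error is controlled by the corrections, as in \cite[Lemma 2]{YLW}.

\begin{lemma}\label{lem:net}
If $y_t=W_tx_t$ in \eqref{general}, then $\Delta_{t+1}\le\sum_{s\le t}\rho_{t-s}\max_j\|u_{j,s}\|$.
\end{lemma}

\textit{Proof:} Unrolling \eqref{general} gives $x_{i,t+1}-\bar x_{t+1}=-\sum_{s\le t}\sum_j[\Phi(t+1,s+1)-J]_{ij}u_{j,s}$. \hfill$\square$

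Put $\Lambda=\sup_t\eta_t\lambda_t$. Both \eqref{alg1} and \eqref{alg2} have $\|u_{i,t}\|\le\Lambda$, and therefore
\begin{equation}\label{crude}
\Delta_t\le\tau\Lambda\quad\text{for all }t.
\end{equation}
Next, write $g_{i,t}=\nabla f_i(x_{i,t})$. Let $\theta_{i,t}=\widetilde g_{i,t}-g_{i,t}$ if $\|g_{i,t}\|\le\lambda_t/2$, and $\theta_{i,t}=0$ otherwise. The following estimates are standard up to constants \cite{Sadiev}.

\begin{lemma}\label{lem:clip}
Under Assumption \ref{a2}, we have $\|\theta_{i,t}\|\le\min\{\|\xi_{i,t}\|,\frac32\lambda_t\}$ and
\[
\|\E[\theta_{i,t}|\mathcal F_t]\|\le\sigma^p\lambda_t^{1-p},\qquad \E[\|\theta_{i,t}\|^2|\mathcal F_t]\le\tfrac32\sigma^p\lambda_t^{2-p}.
\]
\end{lemma}

\textit{Proof:} See Appendix \ref{pf:conc}.

With $G=B^*+L(13R+\tau\Lambda)$, the clipping levels are chosen so that
\begin{equation}\label{cond1}
\sum_{t\ge1}\eta_t\sigma^p\lambda_t^{1-p}\le R,\qquad \Lambda\le\frac{nR}{\ell},\qquad \inf_t\lambda_t\ge2G.
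\end{equation}
The analysis in \cite{YLW} needs $\sum_t\eta_t^2\lambda_t^2<\infty$, whereas here $\eta_t\lambda_t$ need not tend to zero. We gain this by treating the effect of the noise on the entire trajectory as one sum in a Hilbert space, to which the method of Pinelis \cite{Pinelis} applies.

\begin{lemma}\label{lem:conc}
Assume \eqref{cond1}. Let $A_{i,t}$ be $\mathcal F_t$-measurable linear maps from $\R^d$ into a separable Hilbert space, with $\|A_{i,t}\|\le\eta_t/N$. Then, with probability at least $1-\delta/4$,
\[
\sup_T\Big\|\sum_{t\le T}\sum_iA_{i,t}\theta_{i,t}\Big\|\le4R.
\]
\end{lemma}

\textit{Proof:} See Appendix \ref{pf:conc}.

\begin{thm}\label{thm:up}
Under Assumptions \ref{a1}--\ref{a3}, suppose that \eqref{cond1} holds and that
\begin{equation}\label{cond2}
\sup_tL\eta_t(k_t+N\tau)\le\frac1{16},\qquad L\tau^2(B^*)^2\sum_{t\ge1}\eta_t^3\le R^2.
\end{equation}
Then, with probability at least $1-\delta$, algorithm \eqref{alg1} satisfies for all $T$
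\[
\Err_T\le\frac1{NT}\sum_{t\le T}\sum_i\big(f(x_{i,t})-f^*\big)\le\frac{200R^2}{T\eta_T},\qquad
\Delta_{T+1}\le\sum_{t\le T}\rho_{T-t}U_t,
\]
where
\[
U_t=(G+2\sigma)\eta_{\lceil t/2\rceil}+\frac32\log\Big(\frac{8Nt^2}{\delta}\Big)\max_{t/2<s\le t}\frac{\eta_s\lambda_s}{k_s}.
\]
\end{thm}

\textit{Proof:} See Appendix \ref{pf:up}.

The two terms of $U_t$ correspond to Theorems \ref{thm:het} and \ref{thm:noise}, respectively. This leads to the main result.

\begin{thm}\label{thm:main}
Let $r>0$, $c\ge0$, $m\in[0,1]$ and $k_t=\lceil t^m\rceil$. For every sequence $(W_t)$ satisfying Assumption \ref{a3}, some method in $\mathcal A(k)$ achieves $(r,c)$ if and only if
\begin{equation}\label{frontier}
r\le\min\Big\{\frac{p-1}{p},\ \frac{p-1}{p}(1+m-c),\ 1-c\Big\}.
\end{equation}
Some method in $\mathcal C$ achieves $(r,c)$ if and only if $r\le\frac{p-1}{p}(1-c)$. Every achievable pair is achieved by algorithm \eqref{alg1} without knowledge of the horizon.
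\end{thm}

\textit{Proof:} Suppose that $(r,c)$ is achieved. Then $\sum_{t\le T}\kappa_t=\tO(T^{(1-c)_+})$, so Theorem \ref{thm:noise} gives $r\le\frac{p-1}{p}\min\{1,m+(1-c)_+\}$. With $m=0$ this proves necessity for $\mathcal C$. For $\mathcal A(k)$ it proves \eqref{frontier} when $c=0$. When $c>0$, the number $t_0$ is bounded in $T$, and Theorem \ref{thm:het} gives $r\le(1-c)_+$. As $r>0$, we get $c<1$ and \eqref{frontier}.

Conversely, assume \eqref{frontier} and put $m'=\min\{m,\frac{r}{p-1}\}$. Run \eqref{alg1} with memory $\lceil t^{m'}\rceil$ and
\[
\eta_t=\frac{\eta\,t^{r-1}}{\log^2(et)},\qquad \lambda_t=2(B^*+14LR)\,t^{\frac{r}{p-1}}.
\]
We have $\sum_t1/(t\log^2(et))\le2$, $\frac{pr}{p-1}\le1$ and $r\le\frac12$. Hence $\sum_t\eta_t\lambda_t^{1-p}$, $\Lambda$, $\sup_t\eta_t\lceil t^{m'}\rceil$ and $\sum_t\eta_t^3$ are finite and tend to zero with $\eta$. For small $\eta$ we have $\tau\Lambda\le R$, and \eqref{cond1} and \eqref{cond2} hold. Theorem \ref{thm:up} gives $\Err_t=\tO(t^{-r})$ and
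\[
U_t=\tO\big(t^{r-1}+t^{\frac{pr}{p-1}-1-m'}\big)=\tO(t^{-c}),
\]
where the last step uses \eqref{frontier}. Since $\rho_j$ decays geometrically, $\Delta_t=\tO(t^{-c})$. Finally, $\mathcal A(1)\subset\mathcal C$. \hfill$\square$

Exponents do not show the role of the number of agents. For $0<S\le n/\ell$, consider the tuning
\begin{equation}\label{tuning}
\lambda_t=\max\big\{\lambda_0,\ \sigma(2St\log^2(et))^{1/p}\big\},\qquad \eta_t=\frac{SR}{\lambda_t},
\end{equation}
and write
\[
\mathcal R_S(t)=\sigma R\,(St)^{-\frac{p-1}{p}}\big(2\log^2(et)\big)^{1/p}.
\]
Up to the logarithm, this is the optimal error from $St$ samples at constant confidence. Note that
\begin{equation}\label{rate}
\frac{R^2}{t\eta_t}\le\mathcal R_S(t)+\frac{\lambda_0R}{St}.
\end{equation}

\begin{corollary}\label{cor}
(a) If $\lambda_0$ is large enough, the algorithm of \cite{YLW} with the tuning \eqref{tuning} guarantees $\epsilon_t=200\,\mathcal R_S(t)+\mathcal O(1/t)$ and $\kappa_t=\tau SR$.

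(b) If a method in $\mathcal C$ guarantees $(\epsilon_t,\kappa_t)$ with $\kappa_t\le SR$ for some $S>0$, then $\epsilon_T\ge\frac18\sigma R(64ST)^{-\frac{p-1}{p}}$ for all large $T$, however large $N$ is.
\end{corollary}

\textit{Proof:} In (a), $\Lambda=SR$ and $\eta_t\sigma^p\lambda_t^{1-p}=SR(\sigma/\lambda_t)^p\le R/(2t\log^2(et))$. So \eqref{cond1} holds once $\lambda_0\ge2G$. Since $3/p>1$, dominated convergence gives \eqref{cond2} for large $\lambda_0$. Now use Theorem \ref{thm:up}, \eqref{crude} and \eqref{rate}. Part (b) is Theorem \ref{thm:noise}. \hfill$\square$

With independent noise and $S=N/\ell$, part (a) gives the order $\sigma R(\ell/(NT))^{\frac{p-1}{p}}$ up to logarithms in $T$. This matches the statistical limit in $N$, $T$ and $\delta$. By part (b), however, memoryless agents that remain within distance $R$ of their average do no better, in order, than one agent working alone. Momentum removes this conflict.

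\begin{thm}\label{thm:mom}
Under Assumptions \ref{a1}--\ref{a3}, run algorithm \eqref{alg2} with the tuning \eqref{tuning}, $S=n/\ell$ and $\lambda_0$ large enough. With probability at least $1-\delta$, for every agent $i$ and every $t$,
\[
f(x_{i,t})-f^*\le165\,\sigma R\Big(\frac{\ell}{nt}\Big)^{\frac{p-1}{p}}\big(2\log^2(et)\big)^{1/p}+\mathcal O(1/t),\qquad \Delta_t=\mathcal O(t^{-1/p}).
\]
\end{thm}

\textit{Proof:} See Appendix \ref{pf:mom}.

By Theorem \ref{thm:main}, no method in any class $\mathcal A(k)$ has a better consensus exponent at this optimization rate. For $p=2$, the value of $\lambda_0$ given by our proof can be exponentially large in the parameters.

\begin{rem}\label{rem:escape}
The lower bounds concern the two classes and cannot hold for all algorithms. Memory and additional communication together avoid them, by the familiar device of averaging gradients over several rounds before using them. Appendix \ref{pf:up} shows that such a variant keeps the optimal rate while $\Delta_t$ decays faster than any power of $t$. Theorem \ref{thm:main} says that neither resource is enough by itself.
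\end{rem}

\section{Examples}\label{sec4}
The following examples are analytical. No numerical experiments are reported.

\textbf{Example 1.} The parameter condition of \cite{YLW} forces $\eta_t\lambda_t=\mathcal O(t^{-1/2})$, and hence $c\ge\frac12$ by Lemma \ref{lem:net}. Putting $m=0$ and $c=\frac12$ in \eqref{frontier} gives exactly their exponent $\frac{p-1}{2p}$. At this consensus rate, neither another nonlinearity nor gradient tracking can improve it.

For instance, let $p=\frac32$. Their point is $(r,c)=(\frac16,\frac12)$, on the memoryless boundary $3r+c=1$. Reaching the optimal $r=\frac13$ with the same $c$ requires the memory exponent $m=\frac12$. With $m=\frac23$ one obtains $(\frac13,\frac23)$, and further memory brings no gain.

\textbf{Example 2.} Constrained problems are left as a question in \cite{YLW}. The natural extension, following \cite{RNV}, is
\[
x_{i,t+1}=\Pi_X\Big(\sum_j[W_t]_{ij}x_{j,t}-h_{i,t}\widehat g_{i,t}\Big),
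\]
where $\Pi_X$ is the projection onto the constraint set. The gains $h_{i,t}$ may depend on the whole history, including the current sample, so clipping is covered. Take $X=[-R,R]$. The correction vanishes when the sample does, and $\Delta_t\le2R$ automatically. The instances of Theorem \ref{thm:noise} have minimizers in $X$. Therefore any error bound that holds with probability $\frac78$ satisfies
\[
\epsilon_T\ge\tfrac18\min\big\{LR^2,\ \sigma R(128T)^{-\frac{p-1}{p}}\big\}.
\]
This family has no speedup in $N$, even on the complete graph and even with finite variance.

\section{Conclusion}\label{sec5}
We have determined the exact trade-off between optimization error, consensus error and local memory for distributed gradient methods under heavy-tailed noise. It explains the halved exponent of \cite{YLW} and shows that memoryless methods obtain linear speedup only by letting the agents separate. One momentum vector gives the optimal rate together with consensus at the rate $t^{-1/p}$.

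Some questions remain. The logarithmic factors are not determined, and the two parts of Corollary \ref{cor} differ by the mixing time. Theorem \ref{thm:het} uses instances of high dimension, so the trade-off in a fixed dimension may be different.

\section{Appendix}
Both lower bounds use the function $F:\R\to\R$ defined by $F(R)=0$ and $F'(s)=-\min\{1,(2-2s/R)_+\}$. It is convex, nonnegative and $(2/R)$-smooth. Moreover,
\begin{equation}\label{F}
-1\le F'\le0,\qquad F'(s)=-1\ \text{ for }s\le R/2,\qquad F(s)\ge\tfrac34R-s\ \text{ for all }s.
\end{equation}
We call a run \emph{good} if $\Err_T\le\epsilon_T$ and $\Delta_t\le\kappa_t$ for all $t\le T$.

\subsection{Proof of Theorem \ref{thm:noise}}\label{pf:noise}
\textit{Step 1: two instances.} Let $d=1$ and $\nu=\frac12\min\{LR,\sigma q^{(p-1)/p}\}$. Put $f_i^\pm(x)=\nu F(\pm x)$ for $i<N$, and $f_N^\pm=0$. Assumption \ref{a1} holds with $x^*=\pm R$. As in classical lower bounds \cite{NY,DLLO}, the oracle rarely reveals anything:
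\[
\widehat g_{i,t}=\frac{Z_{i,t}}{q}\,(f_i^\pm)'(x_{i,t}),
\]
where the $Z_{i,t}$ are independent Bernoulli$(q)$ variables. The noise is centered, and its $p$-th moment is at most $\nu^p(1+q^{1-p})\le2\nu^pq^{1-p}\le\sigma^p$.

Run the method on both instances with the same seed and the same $Z_{i,t}$. We will show that, with positive probability,
\begin{equation}\label{event}
\text{both runs are good, and }|\bar x_t^+-\bar x_t^-|\le R/2\text{ for all }t\le T.
\end{equation}
On this event, \eqref{F} and $1-1/N\ge\frac12$ give
\[
2\epsilon_T\ge\frac{\nu}{2T}\sum_{t\le T}\Big(\frac32R-\bar x_t^++\bar x_t^-\Big)\ge\frac{\nu R}{2},
\]
which is the assertion.

Suppose first that $q\le\log(1/(2\delta))/(2NT)$. All $Z_{i,t}$ with $i<N$ and $t\le T$ vanish with probability greater than $e^{-2qNT}\ge2\delta$. In that case the runs coincide, so \eqref{event} has positive probability. From now on we may assume that
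\begin{equation}\label{qsmall}
q\,k_T\sum_{t\le T}\kappa_t\le R/64.
\end{equation}
In every case considered, $\bar x_{t+1}=\bar x_t-\bar u_t$.

\textit{Step 2: methods with $y_t=W_tx_t$.} Let $A_t$ be the set of agents $i<N$ with $Z_{i,s}=1$ for some $s\in(t-k_t,t]$. If $i\notin A_t$, the last $k_t$ samples of agent $i$ vanish in both runs, and so $u^+_{i,t}=u^-_{i,t}$. This holds for $\mathcal A(k)$ and for the methods in the last sentence of the theorem. In particular, $u^+_{N,t}=u^-_{N,t}$.

In a good run, for $t<T$,
\[
|u_{i,t}-u_{N,t}|\le|y_{i,t}-y_{N,t}|+|x_{i,t+1}-x_{N,t+1}|\le2\kappa_t+2\kappa_{t+1}.
\]
If both runs are good, then $|u^+_{i,t}-u^-_{i,t}|\le4(\kappa_t+\kappa_{t+1})$, and therefore
\[
\max_{t\le T}|\bar x_t^+-\bar x_t^-|\le Y:=\frac4N\sum_{t<T}(\kappa_t+\kappa_{t+1})|A_t|.
\]
Since $\E|A_t|\le Nk_Tq$, inequality \eqref{qsmall} gives $\E Y\le R/8$. By Markov's inequality, \eqref{event} has probability at least $1-2\delta-\frac14>0$.

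The same argument applies to $x_{t+1}=W(x_t-\Psi_t(\widehat g_t))$ on a fixed graph in which every agent has at most $k\le N/2$ in-neighbors, itself included. Set $f_j^\pm=0$ for all in-neighbors $j$ of agent $N$. Let $A_t$ consist of the agents with an in-neighbor $j$ such that $f_j^\pm\ne0$ and $Z_{j,t}=1$. The bound follows with $k_T=k$.

\textit{Step 3: the class $\mathcal C$.} Fix one of the two runs and a round $t<T$. Given $\mathcal F_t$, the correction $u_{i,t}$ has two possible values, according to $Z_{i,t}$. Call agent $i$ \emph{exposed} if they differ by more than $4\kappa_{t+1}$. Let $\mathsf J_t$ be the event that $Z_{i,t}=1$ for some exposed agent, and let $\mathsf V_t=\{\Delta_{t+1}>\kappa_{t+1}\}$.

Both $y_{i,t}$ and $x_{N,t+1}$ are $\mathcal F_t$-measurable. For an exposed agent, one of the two values of $Z_{i,t}$ therefore gives $|x_{i,t+1}-x_{N,t+1}|>2\kappa_{t+1}$, which implies $\mathsf V_t$. That value has probability at least $q$, because $q\le\frac12$. If $j$ agents are exposed, independence yields
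\[
\PP(\mathsf V_t|\mathcal F_t)\ge1-(1-q)^j=\PP(\mathsf J_t|\mathcal F_t).
\]
Consequently, the probability that the run is good and some $\mathsf J_t$ occurs is at most
\[
\sum_{t<T}\PP\Big(\mathsf J_t\cap\bigcap_{s<t}\mathsf V_s^c\Big)\le\sum_{t<T}\PP\Big(\mathsf V_t\cap\bigcap_{s<t}\mathsf V_s^c\Big)\le\delta.
\]
So, with probability at least $1-4\delta$, both runs are good and $|u^\pm_{i,t}-\Psi_{i,t}(0,\omega)|\le4\kappa_{t+1}Z_{i,t}$ for all $i$ and $t<T$. In that case
\[
\max_{t\le T}|\bar x_t^+-\bar x_t^-|\le\frac8N\sum_{t<T}\sum_i\kappa_{t+1}Z_{i,t}.
\]
The right side has mean at most $R/8$ by \eqref{qsmall}. Thus \eqref{event} has probability at least $1-4\delta-\frac14>0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:het}}\label{pf:het}
\textit{Step 1: the instance.} Rescale $\phi$ so that $\|\phi\|_1=2N$. Change its sign if necessary so that $A=\{i:\phi_i>0\}$ has at most $N/2$ elements. Let $\psi_i=1$ on $A$ and $\psi_i=-|A|/(N-|A|)$ elsewhere. Then
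\[
\sum_i\psi_i=0,\qquad|\psi_i|\le1,\qquad|\phi_i|\le N,\qquad\alpha:=\frac1N\sum_i\psi_i\phi_i\in[1,2].
\]
Put
\[
\nu=\min\Big\{\frac{B^*R}{32K},\frac{B^*}{4N},\frac{LR}{8},\frac{\sigma}{16N(t_0+1)}\Big\},\qquad \mu=\min\Big\{\frac L2,\frac{\sigma}{16NT}\Big\}.
\]
We must show that $\epsilon_T\ge\nu R/2$. We use a random rotation, as in \cite{WS}. Let $(v,w)$ be a uniformly random orthonormal pair in $\R^d$, where $d$ is chosen below, and set
\[
b_i=\frac{B^*}{2}w-\nu\phi_iv,\qquad b_i'=\frac{B^*}{2}v+\nu\phi_iw.
\]
These two vectors are orthogonal and have length at most $B^*$. Let $H(x)=\min_y\{(\|y\|-R)_++\frac12\|x-y\|^2\}$. This Moreau envelope is convex, $1$-smooth and $1$-Lipschitz. It is nonnegative, vanishes for $\|x\|\le R$, and satisfies $H(x)\ge\|x\|-R-1$. Define
\[
f_i(x)=\psi_i\langle b_i,x\rangle+\alpha\nu\big[F(\langle v,x\rangle)+\langle v,x\rangle\big]+\mu H(x).
\]
Then $f(x)=\alpha\nu F(\langle v,x\rangle)+\mu H(x)$, with minimum $0$ at $x^*=Rv$. Each $f_i$ is convex, with smoothness constant at most $4\nu/R+\mu\le L$. Also $\|\nabla f_i(x^*)\|\le B^*/2+(N+2)\nu\le B^*$.

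The oracle multiplies the gradient of the second term by $Z_{i,t}/q_1$ and that of the third by $Z'_{i,t}/q_2$. Here all $Z_{i,t}$ and $Z'_{i,t}$ are independent Bernoulli variables, with parameters $q_1=4\nu/\sigma$ and $q_2=2\mu/\sigma$. The noise is centered and bounded by $2\nu/q_1+\mu/q_2=\sigma$.

\textit{Step 2: a likely event.} Let $u^0_{i,t}=\Psi_{i,t}(\psi_ib_i,\dots,\psi_ib_i,\omega)$. Given $b_i$ and $\omega$, the vector $b_i'$ is uniform on a sphere in the orthogonal complement of $b_i$. So the conditional mean of $\langle u^0_{i,t},b_i'\rangle^2$ is at most $(B^*)^2\|u^0_{i,t}\|^2/(d-1)$. Put $\zeta=\sqrt{8NT/(d-1)}$ and consider the following events:
\begin{itemize}
\item[(i)] $|\langle u^0_{i,t},b_i'\rangle|\le\zeta B^*\|u^0_{i,t}\|$ for all $i$ and $t\le T$;
\item[(ii)] $Z'_{i,t}=0$ for all $i$ and $t\le T$;
\item[(iii)] $Z_{i,t}=0$ for all $i$ and all $t\le T$ with $\kappa_t>R/4$;
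\item[(iv)] the run is good.
\end{itemize}
By Markov's inequality, union bounds and the guarantee, they fail with probabilities at most $\frac18$, $\frac18$, $\frac14$ and $\delta$. Fix an outcome on which all four hold.

By (iv), $\mu H(\bar x_t)\le T\epsilon_T$ for $t\le T$. Hence
\[
\|x_{i,t}\|\le M:=R+1+T\epsilon_T/\mu+\max_{s\le T}\kappa_s,
\]
and $\|u_{i,t}\|\le2M$ for $t<T$. Since $M$ does not depend on $d$, we can choose $d$ at the outset so that $4MT\zeta\le R/8$.

\textit{Step 3: induction.} Let $t\le T$, and suppose that every sample of every agent $i$ before round $t$ equals $\psi_ib_i$. Then $u_{i,s}=u^0_{i,s}$ for $s<t$, and (i) gives
\[
\Big|\langle u_{i,s},v\rangle+\frac{2\nu}{B^*}\phi_i\langle u_{i,s},w\rangle\Big|\le4M\zeta.
\]
Summing \eqref{general} gives $\sum_{s<t}u_s=\sum_{s<t}(W_s-I)x_s-x_t$, where the vectors of the agents are stacked. Because $\phi^\top\mathbf 1=0$ and $(W_s-I)\mathbf 1=0$, we may subtract the averages from the states after multiplying by $\phi^\top$. Thus
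\[
\Big\|\sum_{s<t}\sum_i\phi_iu_{i,s}\Big\|\le\|\phi\|_1\Big(\chi\sum_{s<t}\kappa_s+\kappa_t\Big)\le2NK.
\]
Since $\bar x_t=-\sum_{s<t}\bar u_s$, the last two displays yield
\[
|\langle v,\bar x_t\rangle|\le\frac{4\nu K}{B^*}+4MT\zeta\le\frac R4.
\]
If $\kappa_t\le R/4$, then $\langle v,x_{i,t}\rangle\le R/2$ for every $i$, and the second term of $f_i$ has zero gradient by \eqref{F}. If $\kappa_t>R/4$, that gradient is erased by (iii). The gradient of the third term is erased by (ii). So the samples of round $t$ also equal $\psi_ib_i$.

By induction, $\langle v,\bar x_t\rangle\le R/4$ for all $t\le T$. Then \eqref{F} gives $\epsilon_T\ge\Err_T\ge\nu R/2$. \hfill$\square$

\subsection{Proofs of Lemmas \ref{lem:clip} and \ref{lem:conc}}\label{pf:conc}
\textit{Proof of Lemma \ref{lem:clip}:} Drop the indices and assume $\|g\|\le\lambda/2$. Clipping is nonexpansive and fixes $g$, which gives the first bound. It implies $\|\theta\|^2\le(\frac32\lambda)^{2-p}\|\xi\|^p$, and hence the third. Finally,
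\[
\|\theta-\xi\|=(\|g+\xi\|-\lambda)_+\le\Big(\|\xi\|-\frac\lambda2\Big)_+\le\min\Big\{\|\xi\|,\frac{\|\xi\|^2}{2\lambda}\Big\}\le\lambda^{1-p}\|\xi\|^p.
\]
Since $\xi$ is centered, the second bound follows. \hfill$\square$

\textit{Proof of Lemma \ref{lem:conc}:} The function $h(y)=\cosh\|y\|$ is smooth. It satisfies $\|\nabla h\|\le h$, $\|\nabla^2h\|\le h$ and $h(y+y')\le h(y)e^{\|y'\|}$. Also $e^s-1-s\le s^2$ for $s\in[0,\frac32]$. By Taylor's formula, a random vector with $\|X\|\le\frac32$ therefore satisfies
\begin{equation}\label{cosh}
\E h(y+X)\le h(y)\big(1+\|\E X\|+\E[e^{\|X\|}-1-\|X\|]\big)\le h(y)e^{\|\E X\|+\E\|X\|^2}.
\end{equation}
Split round $t$ into $n$ increments. If $n=N$, they are the conditionally independent vectors $X=\frac\ell RA_{i,t}\theta_{i,t}$. If $n=1$, the only increment is their sum. Put $c_t=\frac{\ell}{nR}\eta_t\sigma^p\lambda_t^{1-p}$. In both cases, Lemma \ref{lem:clip} and $\ell\eta_t\lambda_t\le nR$ give, conditionally on $\mathcal F_t$ and the earlier increments,
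\[
\|X\|\le\tfrac32,\qquad\|\E X\|\le c_t,\qquad\E\|X\|^2\le\tfrac32c_t.
\]
By \eqref{cosh}, the value of $h$ at the partial sums, divided by one factor $e^{5c_t/2}$ per increment, is a nonnegative supermartingale. By \eqref{cond1}, the product of all these factors is at most $e^{5\ell/2}$. The maximal inequality bounds the failure probability by $e^{5\ell/2}/\cosh(4\ell)\le2e^{-3\ell/2}\le\delta/4$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:up}}\label{pf:up}
Stack the vectors of the agents, and write $|X|^2=\frac1N\sum_i\|X_i\|^2$. Let $g^*$ be the stack of the $\nabla f_i(x^*)$, so that $Jg^*=0$ and $|g^*|\le B^*$. As in the analysis of delayed gradient methods \cite{SK}, introduce the virtual sequence
\begin{equation}\label{z}
z_1=0,\qquad z_{t+1}=z_t-\frac{\eta_t}{N}\sum_i\widetilde g_{i,t}.
\end{equation}
Put $D_t=f(z_t)-f^*$, $E_t=|x_t-\mathbf 1z_t|^2$ and $\Gamma_t=|g_t-g^*|^2$.

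Convexity and smoothness give $\frac1N\sum_i\|\nabla f_i(z)-\nabla f_i(x^*)\|^2\le2L(f(z)-f^*)$ for every $z$, and the same bound for $\|\nabla f(z)\|^2$. They also give $f_i(z)-f_i(x^*)\le\langle g_{i,t},z-x^*\rangle+\frac L2\|z-x_{i,t}\|^2$. Consequently,
\begin{gather}
\|\bar g_t\|^2\le\Gamma_t\le2L(2D_t+LE_t),\qquad\langle\bar g_t,z_t-x^*\rangle\ge D_t-\frac L2E_t,\label{cvx}\\
f(x)-f^*\le2(f(z)-f^*)+L\|x-z\|^2\quad\text{for all }x,z.\label{shift}
\end{gather}

\textit{Step 1: representation of the states.} For $s<t$, let $l$ range over $s\le l<\min\{t,s+k_s\}$, and define
\[
P_{t,s}=\frac1{k_s}\sum_l\big(\Phi(t,l+1)-J\big),\quad \pi_{t,s}=\frac1{k_s}\sum_l\rho_{t-l-1},\quad a_{t,s}=\Big(1-\frac{t-s}{k_s}\Big)_+.
\]
Put $Q_{t,s}=P_{t,s}-a_{t,s}J$. Unrolling \eqref{alg1} and using \eqref{weights} gives:
\begin{itemize}
\item[(P1)] $x_t-\mathbf 1z_t=-\sum_{s<t}\eta_sQ_{t,s}\widetilde g_s$;
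\item[(P2)] $\mathbf 1^\top P_{t,s}=0$, $\|P_{t,s}\|\le\min\{1,\pi_{t,s}\}$, $\sum_s\pi_{t,s}\le\tau$ and $\sum_t\pi_{t,s}\le\tau$;
\item[(P3)] $a_{t,s}\in[0,1]$ is nondecreasing in $s$ and vanishes for $t\ge s+k_s$.
\end{itemize}
In particular, $\bar x_t=z_1+\sum_{s<t}(1-a_{t,s})(z_{s+1}-z_s)$. Summation by parts shows that $\bar x_t$ is a convex combination of $z_1,\dots,z_t$.

\textit{Step 2: three applications of Lemma \ref{lem:conc}.} Let $v_t=\clip_1((z_t-x^*)/(13R))$. With probability at least $1-3\delta/4$, for all $T$,
\begin{gather}
\Big|\sum_{t\le T}\eta_t\langle\bar\theta_t,v_t\rangle\Big|\le4R,\qquad\sum_{t\le T}\eta_t^2\|\bar\theta_t\|^2\le16R^2,\label{n12}\\
L\sum_{t\le T}\eta_t\Big|\sum_{s<t}\eta_sQ_{t,s}\theta_s\Big|^2\le R^2.\label{n3}
\end{gather}
For the first bound, take $A_{i,t}y=\eta_t\langle y,v_t\rangle/N$. For the second, let $A_{i,t}$ place $\eta_ty/N$ in the $t$-th coordinate of a square-summable sequence. For the third, with $\mathbf e_i$ the $i$-th basis vector of $\R^N$, take
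\[
A_{i,s}y=\Big(4\sqrt{L\eta_t/N}\,\eta_s\,(Q_{t,s}\mathbf e_i)\otimes y\Big)_{t\ge1},
\]
where $Q_{t,s}=0$ for $t\le s$. By (P2) and (P3),
\[
\sum_{t>s}\|Q_{t,s}\mathbf e_i\|^2=\sum_{t>s}\Big(\|P_{t,s}\mathbf e_i\|^2+\frac{a_{t,s}^2}{N}\Big)\le\tau+\frac{k_s}{N}.
\]
Hence $\|A_{i,s}\|^2\le16L\eta_s(N\tau+k_s)\eta_s^2/N^2\le\eta_s^2/N^2$ by \eqref{cond2}, as required.

\textit{Step 3: induction.} On the event of Step 2, suppose that $\|z_t-x^*\|\le13R$ for $t\le T$. This is true for $T=1$. By Step 1 and \eqref{crude}, $\|x_{i,t}-x^*\|\le13R+\tau\Lambda$. Therefore $\|g_{i,t}\|\le G\le\lambda_t/2$ and $\widetilde g_t=(g_t-g^*)+g^*+\theta_t$ for $t\le T$.

Let $\varphi=\sum_{t\le T}\eta_t(2D_t+LE_t)$. By \eqref{cvx}, $\sum_{t\le T}\eta_t\Gamma_t\le2L\varphi$. From (P2), (P3), \eqref{weights} and \eqref{cond2},
\[
\sum_{s<t}\eta_s\|Q_{t,s}\|\le\eta_1\tau+\sup_s\eta_sk_s\le\frac1{8L},\qquad
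\sum_{t>s}\eta_t\|Q_{t,s}\|\le\eta_s(\tau+k_s)\le\frac1{16L}.
\]
The Cauchy--Schwarz inequality and $Q_{t,s}g^*=P_{t,s}g^*$ now give
\begin{align*}
L\sum_{t\le T}\eta_t\Big|\sum_{s<t}\eta_sQ_{t,s}(g_s-g^*)\Big|^2&\le\frac1{128L}\sum_{s\le T}\eta_s\Gamma_s\le\frac\varphi{64},\\
L\sum_{t\le T}\eta_t\Big|\sum_{s<t}\eta_sQ_{t,s}g^*\Big|^2&\le L\tau(B^*)^2\sum_t\sum_{s<t}\pi_{t,s}\eta_s^3\le R^2.
\end{align*}
Combining these with (P1) and \eqref{n3}, we obtain
\begin{equation}\label{Ebound}
L\sum_{t\le T}\eta_tE_t\le3\Big(\frac\varphi{64}+2R^2\Big)\le\frac\varphi{16}+6R^2.
\end{equation}
By \eqref{z} and \eqref{cvx},
\begin{align*}
\|z_{t+1}-x^*\|^2\le{}&\|z_t-x^*\|^2-\eta_t(2D_t+LE_t)+2L\eta_tE_t\\
&-2\eta_t\langle\bar\theta_t,z_t-x^*\rangle+2\eta_t^2\Gamma_t+2\eta_t^2\|\bar\theta_t\|^2.
\end{align*}
Sum over $t\le T$. Use \eqref{n12}, \eqref{Ebound}, $z_t-x^*=13Rv_t$ and $4L\eta_1\le\frac18$. The result is
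\[
\|z_{T+1}-x^*\|^2+\tfrac34\varphi\le(1+12+104+32)R^2=149R^2.
\]
Thus $\|z_{T+1}-x^*\|\le13R$, which completes the induction, and $\varphi\le200R^2$ for every $T$. By \eqref{shift}, $\frac1N\sum_i(f(x_{i,t})-f^*)\le2D_t+LE_t$. The error bounds follow from the monotonicity of $\eta_t$ and the convexity of $f$.

\textit{Step 4: the consensus error.} On the same event, \eqref{weights} gives
\[
\|u_{i,t}\|\le G\eta_{\lceil t/2\rceil}+Y_{i,t},\qquad Y_{i,t}=\sum_{s\in I_t}\frac{\eta_s}{k_s}\|\theta_{i,s}\|.
\]
By Lemma \ref{lem:clip}, each summand is at most $b=\frac32\max_{t/2<s\le t}\eta_s\lambda_s/k_s$ and has conditional mean at most $\sigma\eta_s/k_s$. Since $e^y\le1+2y$ on $[0,1]$, we get $\E e^{Y_{i,t}/b}\le\exp(2\sigma\eta_{\lceil t/2\rceil}/b)$. Hence
\[
\PP\Big(Y_{i,t}>2\sigma\eta_{\lceil t/2\rceil}+b\log\frac{8Nt^2}{\delta}\Big)\le\frac{\delta}{8Nt^2}.
\]
These probabilities sum to less than $\delta/4$. Outside these events $\|u_{i,t}\|\le U_t$ for all $i$ and $t$, and Lemma \ref{lem:net} finishes the proof. \hfill$\square$

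\textit{The variant in Remark \ref{rem:escape}.} Average the stack $\eta_s\widetilde g_s$ separately during rounds $s+1,\dots,s+k_s-1$, and only then subtract it from the states. This gives $x_t=-\sum_{s+k_s\le t}\eta_s\Phi(t,s+1)\widetilde g_s$. Let $a_{t,s}$ be the indicator of $t<s+k_s$, and take $P_{t,s}=(1-a_{t,s})(\Phi(t,s+1)-J)$ and $\pi_{t,s}=\rho_{t-s-1}$. Then (P1)--(P3) hold, and
\[
\Delta_t\le\Lambda\sum_{s:\,s+k_s\le t}\rho_{t-s-1}\le\tau\Lambda.
\]
So Steps 1--3 apply unchanged. With $k_t=\min\{t,\lceil\log^2(et)\rceil\}$, the tuning \eqref{tuning} satisfies \eqref{cond1} and \eqref{cond2} for large $\lambda_0$, and the displayed sum decays faster than any power of $t$.

\subsection{Proof of Theorem \ref{thm:mom}}\label{pf:mom}
We use the known equivalence between this form of momentum and querying at running averages \cite{Cutkosky,SGD}. With $z_t$ defined by \eqref{z}, induction on \eqref{alg2} gives
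\[
u_{i,t}=\sum_{s\le t}\frac{s\eta_s\widetilde g_{i,s}}{t(t+1)},\qquad \bar x_t=\frac1t\sum_{s\le t}z_s,\qquad z_t=\bar x_t+(t-1)(\bar x_t-\bar x_{t-1}).
\]

\textit{Step 1: choice of $\lambda_0$.} As in Corollary \ref{cor}, \eqref{cond1} holds for $\lambda_0\ge2G$, and $G$ does not depend on $\lambda_0$. Put
\[
V_t=G\sum_{s\le t}\frac{s\eta_s}{t(t+1)}+\frac{8NR}{t}.
\]
Both $\eta_t$ and $V_t$ are $\mathcal O((t\log^2(et))^{-1/p})$ uniformly in $\lambda_0$, and this bound is square-summable because $p\le2$. Each $\eta_t$ tends to zero as $\lambda_0\to\infty$. By dominated convergence, we can choose $\lambda_0$ so that
\begin{equation}\label{cond3}
G^2\sum_t\eta_t^2\le R^2,\qquad L\tau\sum_t\eta_tV_t\le R.
\end{equation}

\textit{Step 2: the noise.} With probability at least $1-3\delta/4$, the two bounds \eqref{n12} hold and $\|\sum_{s\le t}\eta_s\theta_{i,s}\|\le4NR$ for all $i$ and $t$. The latter is Lemma \ref{lem:conc} with $A_{i,s}y=(\eta_s/N)\,\mathbf e_i\otimes y$. Summation by parts then gives $\|\sum_{s\le t}s\eta_s\theta_{i,s}\|\le8NRt$.

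\textit{Step 3: induction.} Suppose that $\|z_t-x^*\|\le13R$ for $t\le T$. As before, $\|g_{i,t}\|\le G$ and $\widetilde g_{i,t}=g_{i,t}+\theta_{i,t}$ for $t\le T$. Hence $\|u_{i,t}\|\le V_t$. By Lemma \ref{lem:net} and \eqref{cond3},
\[
\sum_{t\le T}\eta_t\|\bar g_t-\nabla f(\bar x_t)\|\le L\sum_{t\le T}\eta_t\Delta_t\le L\tau\sum_s\eta_sV_s\le R.
\]
Write $d_t=f(\bar x_t)-f^*\ge0$. Convexity gives $\langle\nabla f(\bar x_t),z_t-x^*\rangle\ge td_t-(t-1)d_{t-1}$. Since $\eta_t$ is nonincreasing,
\[
\sum_{t\le T}\eta_t\langle\nabla f(\bar x_t),z_t-x^*\rangle\ge T\eta_Td_T.
\]
Expand $\|z_{t+1}-x^*\|^2$, sum over $t\le T$, and use $\|\bar g_t+\bar\theta_t\|^2\le2G^2+2\|\bar\theta_t\|^2$. The last two displays, \eqref{n12} and \eqref{cond3} give
\[
\|z_{T+1}-x^*\|^2+2T\eta_Td_T\le(1+26+104+2+32)R^2=165R^2.
\]
This completes the induction. Thus, for all $t$, we have $2d_t\le165R^2/(t\eta_t)$ and $\Delta_{t+1}\le\sum_{s\le t}\rho_{t-s}V_s=\mathcal O(t^{-1/p})$. By \eqref{shift}, $f(x_{i,t})-f^*\le2d_t+L\Delta_t^2$. The theorem follows from \eqref{rate} and $t^{-2/p}\le1/t$. \hfill$\square$

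\end{document}
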